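\documentclass{svmult}

\usepackage{mathtools}
\usepackage{booktabs}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}
\usepackage[hidelinks]{hyperref}

\begin{document}

\title*{Heilbronn's Problem in the Unit Triangle: A Short Proof of the
Boundary Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Boundary Structure}
\institute{}

\maketitle

\abstract{We consider $n \ge 5$ points in a triangle, chosen so that the least
area spanned by three of them is as large as possible. Sudermann-Merx showed
that if such a configuration omits a vertex of the triangle, then some
area-preserving affine image of it has four boundary points, two on one edge
and one on each of the others. We prove this with two explicit affine maps, of
determinants $1+t$ and $1+t^2$, and without the theory of minimum enclosing
triangles. The conclusion is stronger, since it holds for the configuration
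itself. A separate elementary argument, combined with the known record
configurations, shows that no optimum with $5 \le n \le 8$ contains all three
vertices. This replaces four auxiliary solver runs. The main solver
computation of the optimal values is not replaced.}

\section{Introduction}
\label{sec:intro}
In Heilbronn's triangle problem one chooses $n$ points in a convex region and
tries to keep every triangle they span large. Our region is
$\mathcal{T} = \{(x,y) : x \ge 0,\ y \ge 0,\ x+y \le 1\}$. A
\emph{configuration} is a set $P \subseteq \mathcal{T}$ of $n$ points, and
$\Delta(P)$ is the least area of a triangle spanned by~$P$. We call $P$
\emph{optimal} if it maximizes $\Delta$ among configurations of $n$ points.

Sudermann-Merx~\cite{SM} certified the optima for $n \le 8$, within solver
tolerance, by a mixed-integer model. The theorem behind the model
is~\cite[Proposition~1]{SM}: if $n \ge 5$ and $P$ is optimal with
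$\operatorname{conv}(P) \ne \mathcal{T}$, then some area-preserving affine
image of $P$ is an optimal configuration with at least four boundary points,
two on one edge and at least one on each other edge. Its proof imports two
theorems on minimum-area enclosing triangles~\cite{KL,OAMB}, the midpoint
property and the existence of a flush side. It then moves $P$ to a flush
triangle and counts contacts according to the number of flush sides.

Here we prove that theorem directly from the definition of optimality
(Proposition~\ref{prop:four}). The proof uses no outside result, and it shows
that the affine map can always be the identity. Section~\ref{sec:vertices},
which is not needed for this proof, treats the excluded case
$\operatorname{conv}(P) = \mathcal{T}$ for $5 \le n \le 8$ by hand,
where~\cite{SM} uses a solver. We do not re-derive the optimal values, or the
Galois group computed in~\cite{SM}.

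\section{Preliminaries and Boundary Structure}
\label{sec:prelim}

\subsection{Affine maps}
The edges of $\mathcal{T}$ are $e_1$, $e_2$ and $e_3$, on the lines $y=0$,
$x=0$ and $x+y=1$. Every permutation of the edges is induced by an
area-preserving affine map of $\mathcal{T}$ onto itself, which we call a
\emph{symmetry}.

An optimal $P$ has $\Delta(P) > 0$, because $\mathcal{T}$ contains $n$ points
with no three collinear. An affine map $\psi$ multiplies all areas by
$|\det\psi|$. Hence, for optimal~$P$,
\begin{equation}\label{eq:principle}
  \text{no affine map $\psi$ with $\det\psi > 1$ satisfies
  $\psi(P) \subseteq \mathcal{T}$.}
\end{equation}
We apply this to maps close to the identity. Since $P$ is finite, those of the
inequalities $y \ge 0$, $x \ge 0$, $x+y \le 1$ that are strict at a point
of~$P$ stay strict. So each inequality needs checking only at the points
of~$P$ on the corresponding edge.

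\subsection{Boundary structure}

\begin{proposition}[Four boundary points]\label{prop:four}
  Let $n \ge 5$, and let $P$ be an optimal configuration that does not contain
  all three vertices of~$\mathcal{T}$, that is,
  $\operatorname{conv}(P) \ne \mathcal{T}$. Then $P$ has two points on one
  edge of~$\mathcal{T}$ and a point in the relative interior of each of the
  other two edges. In particular, at least four points of $P$ lie
  on~$\partial\mathcal{T}$.
\end{proposition}

\begin{proof}
  \emph{Step 1: for any two distinct edges $e$ and $f$, some point of $P$ lies
  on $f$ but not on~$e$.} By symmetry let $e = e_1$ and $f = e_2$. If the claim
  fails, then $x > 0$ at every point of $P$ other than the origin. The map
  \[
    (x,y) \longmapsto (x - ty,\ y + ty)
  \]
  fixes $e_1$ pointwise and preserves $x+y$. For small $t > 0$ it therefore
  sends $P$ into~$\mathcal{T}$. Its determinant is $1+t$,
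  contradicting~\eqref{eq:principle}.

  \emph{Step 2: some edge contains two points of~$P$.} Otherwise, by Step~1,
  each edge contains exactly one, say $(a,0) \in e_1$, $(0,b) \in e_2$ and
  $r \in e_3$. The map
  \[
    (x,y) \longmapsto \bigl(x + t(y-b),\ y - t(x-a)\bigr)
  \]
  keeps $(a,0)$ on the line $y=0$ and $(0,b)$ on the line $x=0$. It changes the
  value of $x+y$ at $r$ by $\lambda t$, for a constant~$\lambda$. For small
  $t \ne 0$ with $\lambda t \le 0$ it therefore sends $P$ into~$\mathcal{T}$.
  Its determinant is $1+t^2$, contradicting~\eqref{eq:principle}.

  \emph{Step 3: choice of the four points.} Some edge $e$ contains two points
  of $P$ while its opposite vertex is not in~$P$. If $P$ contains no vertex,
  this is Step~2. If $P$ contains a vertex~$u$, pick a vertex $v \notin P$ and
  let $e$ be the edge opposite~$v$. It contains $u$ and, by Step~1, a point of
  $P$ not on the edge~$uv$.

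  By Step~1, each of the other two edges contains a point of $P$ not on~$e$.
  That point is not the vertex opposite~$e$, so it lies in the relative
  interior of its edge.
\end{proof}

Taking the identity as the affine map gives~\cite[Proposition~1]{SM}. Moving
$e$ to $e_1$ by a symmetry gives the labelling used in the model of~\cite{SM}.

\begin{corollary}[Normal form]\label{cor:normal}
  Up to a symmetry, every $P$ as in Proposition~\ref{prop:four} contains four
  distinct points $p_0, p_1 \in e_1$, $p_2 \in e_3$ and $p_3 \in e_2$.
\end{corollary}

\begin{remark}[Origin of the ideas]
  Observation~\eqref{eq:principle} is also the starting point of~\cite{SM}.
  Step~1 is a weak substitute for the midpoint property, and Step~2 is a
  flush-side property. As facts about enclosing triangles, both belong to the
  theory of Klee and Laskowski~\cite{KL} and O'Rourke et al.~\cite{OAMB}. The
  map in Step~2 is a small rotation about $(a,b)$ combined with a dilation.
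  Sudermann-Merx uses a small rotation and a tilt for enclosing parallelograms
  in~\cite[Lemma~2]{SMsquare}. The convexity of the determinant on
  similarities also underlies the work of Agarwal, Amenta and
  Sharir~\cite{AAS} on largest similar copies. Our contribution is the
  observation that in the triangle these two explicit maps suffice.
\end{remark}

\section{Configurations Containing All Three Vertices}
\label{sec:vertices}

\begin{proposition}[Three occupied vertices]\label{prop:vertices}
  Let $P$ be a configuration with $\Delta(P) > 0$ that contains all three
  vertices of~$\mathcal{T}$, and put $S = 1/(2\Delta(P))$. Then
  $S \ge 4+2\sqrt3$ if $n=5$, $S \ge 4+3\sqrt2$ if $n=6$, $S \ge 6+2\sqrt5$ if
  $n=7$, and $S > 15$ if $n=8$.
\end{proposition}

We write $|XYZ|$ for the area of a triangle, and $p \in XYZ$ means that $p$
lies in its interior. The main tool is an inequality for two points.

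\begin{lemma}[Two interior points]\label{lem:pair}
  Let $ABC$ be any triangle, and let $p,q \in ABC$ satisfy $p \in ABq$ and
  $q \in CAp$. Put $c = |ABp|$, $b = |CAq|$, $v = |Bpq|$ and $w = |Cpq|$. Then
  \[
    |ABC| \ge b + c + v + w + 2\sqrt{bv + vw + wc}.
  \]
\end{lemma}

\begin{proof}
  Let $u = |Apq|$. Splitting $ABq$ at $p$ and $CAp$ at $q$ gives
  $|ABq| = c+u+v$ and $|CAp| = b+u+w$. In affine coordinates with $A = (0,0)$,
  $B = (1,0)$ and $C = (0,1)$, the determinant formula for $|Apq|$ reads
  \[
    u\,|ABC| = |CAp|\,|ABq| - |CAq|\,|ABp| = (b+u+w)(c+u+v) - bc .
  \]
  Thus $|ABC| = b+c+v+w+u+(bv+vw+wc)/u$. Apply the AM--GM inequality to the
  last two terms.
\end{proof}

Now let $P$ be as in Proposition~\ref{prop:vertices}, and take $\Delta(P)$ as
the unit of area. Then $\mathcal{T} = ABC$ has area~$S$, and every triangle
spanned by $P$ has area at least~$1$. No three points of $P$ are collinear, so
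the other $n-3$ points are interior. Each such \emph{inner} point $p$ splits
$\mathcal{T}$ into its \emph{cells} $ABp$, $BCp$ and $CAp$, one over each edge.
Every other inner point lies in exactly one of these cells.

If $p \in ABq$, then $ABp \subseteq ABq$ and $p$ is nearer to $AB$ than $q$ is.
So two inner points lie in each other's cells over two \emph{different} edges,
and Lemma~\ref{lem:pair} applies to any pair after the vertices are renamed.
We record three consequences, valid for every naming of the vertices.

\textbf{(A)} A triangle spanned by $P$ has area at least $3$ if it contains a
further point of~$P$, and at least $4+2\sqrt3 > 7$ if it contains two. The
first claim follows by splitting, and the second from Lemma~\ref{lem:pair}
applied inside that triangle.

\textbf{(B)} If inner points satisfy $p \in ABq$, and $c = |ABp|$, then
$S \ge c+3+2\sqrt{c+2}$. This is Lemma~\ref{lem:pair} with $b,v,w \ge 1$,
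after exchanging $A$ and $B$ if necessary.

\textbf{(C)} If none of three inner points lies in another's cell over~$CA$,
then they form a \emph{chain} over~$AB$, meaning that they can be named so that
$p \in ABq$ and $q \in ABr$. Indeed, each pair must use the edges $AB$
and~$BC$, so it suffices to order the points by distance from~$AB$.

\medskip\noindent\emph{Proof of Proposition~\ref{prop:vertices}.}
The case $n=5$ is contained in~(A).

\emph{The case $n=6$.} If some cell contains two points, then $S > 7+1+1$
by~(A). Otherwise each inner point has exactly one empty cell. Let $p$, $q$ and
$r$ be inner points nearest to $AB$, $BC$ and $CA$, respectively. Their cells
over these edges are empty, so the three points are distinct. The cell $ABq$
contains exactly one point. This is not~$r$, since $ABq$ would then also
contain the nonempty cell $ABr$. So $p \in ABq$, and the same reasoning gives
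\begin{equation}\label{eq:cyclic}
  p \in ABq \cap ABr, \qquad q \in BCr \cap BCp, \qquad r \in CAp \cap CAq .
\end{equation}
Let $[XYZ]$ denote signed area, with $[ABC] > 0$. Additivity of signed area,
and the three-term Pl\"ucker identity for the vectors from $p$ to $A,B,q,r$,
give
\begin{align*}
  S &= [ABp] + [BCq] + [CAr] + [pqr] + [Apr] + [Bqp] + [Crq], \\
  [Apr]\,[Bqp] &= [ABp]\,[pqr] + [Apq]\,[Brp].
\end{align*}
Every bracket here is positive, hence at least~$1$. Except for $[pqr]$, this is
immediate from~\eqref{eq:cyclic}. For $[pqr]$, note that $q$ and $r$ lie in the
angle at $p$ vertically opposite to $\angle ApB$. This angle is less
than~$\pi$, and the ray $pC$ splits it, with $q \in BCp$ before the ray and
$r \in CAp$ after it in the positive sense.

Thus $[Apr]\,[Bqp] \ge 2$. By cyclic symmetry any two of $[Apr]$, $[Bqp]$ and
$[Crq]$ have product at least~$2$. Their sum is then at least $3\sqrt2$ by
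AM--GM, so $S \ge 4+3\sqrt2$.

\emph{The case $n=7$.} If there is a chain over some edge, then the cell of its
middle point over that edge has area at least~$3$, and (B) gives
$S \ge 6+2\sqrt5$. Suppose there is no chain. Then no cell contains three
points. For if $CAp$ did, none of the three could lie in another's cell
over~$CA$, as that would make a chain with~$p$, and so (C) would give a chain.
An inner point nearest to $AB$ therefore has cells containing $0$, $1$ and $2$
points. By~(A), $S > 1+3+7 > 6+2\sqrt5$.

\emph{The case $n=8$.} Suppose $S \le 15$, and call a cell \emph{crowded} if it
contains at least two points. Each of the five inner points has a crowded cell,
by the pigeonhole principle. It has only one, since otherwise $S > 7+7+1$.
Moreover,
\begin{equation}\label{eq:maximal}
  \begin{gathered}
  \text{a point whose cell over an edge is crowded}\\
  \text{lies in no other point's cell over that edge,}
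  \end{gathered}
\end{equation}
since otherwise (B) with $c > 7$ gives $S > 16$. Three points with crowded
cells over one edge would, by~\eqref{eq:maximal} and~(C), form a chain over
another edge. The last point of the chain would then have two crowded cells.
So the crowded cells are distributed over the edges as $2+2+1$.

Say that $p,q$ have crowded cells over $BC$, and $r,s$ over~$CA$.
By~\eqref{eq:maximal} each of these two pairs uses the edge~$AB$, so we may
assume $p \in ABq$ and $r \in ABs$. These two cells are not crowded, so they
contain no other point. Together with~\eqref{eq:maximal}, this forces
$p,q \in CAs$ and $r,s \in BCq$.

The point $q$ splits $CAs$ into $CAq$, $Cqs$ and $Aqs$. As $p \in ABq$, it lies
neither in $CAq$ nor in $Cqs \subseteq BCq$. Hence $p \in Aqs$, and
symmetrically $r \in Bqs$. Apply Lemma~\ref{lem:pair} with $(C,A,B,q,s)$ in
place of $(A,B,C,p,q)$. By~(A) we have $v = |Aqs| \ge 3$ and $w = |Bqs| \ge 3$,
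so $S \ge 8+2\sqrt{15} > 15$, a contradiction. \hfill$\square$

\begin{table}[t]
  \caption{Upper bounds on $\Delta(P)$ when $P$ contains all three vertices
  of~$\mathcal{T}$, and values of $\Delta$ attained by known unrestricted
  configurations.}
  \label{tab:bounds}
  \centering\footnotesize
  \setlength{\tabcolsep}{8pt}
  \begin{tabular}{c l l}
  \toprule
  $n$ & Bound from Proposition~\ref{prop:vertices} & Known configuration \\
  \midrule
  $5$ & $1/(8+4\sqrt3) < 0.0670$  & $\tfrac32-\sqrt2 > 0.0857$ \\
  $6$ & $1/(8+6\sqrt2) < 0.0607$  & $1/16 = 0.0625$ \\
  $7$ & $1/(12+4\sqrt5) < 0.0478$ & $7/144 > 0.0486$ \\
  $8$ & $1/30 < 0.0334$           & $0.03389\ldots$ \\
  \bottomrule
  \end{tabular}
\end{table}

\medskip
Table~\ref{tab:bounds} compares these bounds with published configurations.
For $n=5,6$ see~\cite{Soifer,YZZ}, and for Cantrell's configurations with
$n=7,8$ see~\cite{Friedman,ZC,CZZ}. Their values are halved here, because those
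sources use a triangle of unit area. We need only that these configurations
exist, not that they are optimal. Each one strictly exceeds our bound, so
Proposition~\ref{prop:four} yields the following.

\begin{corollary}[No exception for $5 \le n \le 8$]\label{cor:small}
  For $5 \le n \le 8$, no optimal configuration contains all three vertices
  of~$\mathcal{T}$, and every optimal configuration has the normal form of
  Corollary~\ref{cor:normal}.
\end{corollary}

The solver runs in~\cite[Remark~1]{SM} report $0.06699$, $0.05647$, $0.03479$
and $0.02740$ for the restricted problem. Our bound matches the first of these
and is weaker than the other three, but it suffices. For $n \le 7$ the
unrestricted problem was already solved by Peng (see~\cite{Soifer}), by Yang,
Zhang and Zeng~\cite{YZZ}, and by Zeng and Chen~\cite{ZC}. We recall the
five-point constant $4+2\sqrt3$ from that line of work, and we claim no
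priority for excluding the three vertices in those cases.

\section{Conclusion and Outlook}
\label{sec:conclusion}
Two explicit affine maps show that, for $n \ge 5$, every optimal configuration
omitting a vertex of $\mathcal{T}$ has two points on one edge and a point in
the relative interior of each other edge. For $5 \le n \le 8$ every optimum
omits a vertex. In that range the reduction to the model of~\cite{SM} therefore
needs neither enclosing-triangle theorems nor a solver, although solving the
model remains a numerical computation. Our arguments do not decide whether an
optimum with $n \ge 9$ can contain all three vertices.

\end{document}
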